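\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\ba{\mathbf a}
\def\bb{\mathbf b}
\def\bc{\mathbf c}
\def\qed{\hfill$\diamondsuit$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{{\bf A Berry--Esseen Dichotomy For Linear \\ Random Fields On Arbitrary Regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear random field on $\Z^d$, with i.i.d.\ innovations and square summable coefficients, is summed over regions from an arbitrary collection of finite sets. The collections for which the error of normal approximation decays like a power of the standard deviation $\sigma$ of the sum are determined. If a bounded number of lattice differences reduces the indicator of each region to a bounded number of points, and the innovations have a third moment, then the error is $O(\sigma^{-1/2})$, uniformly over coefficient arrays of norm one. For every other collection there are a single coefficient array and a sequence of regions with $\sigma\to\infty$ along which, for any non-normal innovations, the error exceeds a negative power of $\log\sigma$. For growing dilates of a compact set which is the closure of its interior and has a boundary of measure zero, the first case occurs exactly when the set is a finite union of polytopes with integer facet normals.
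\end{abstract}

\section{Introduction}

Let $\xi_j,\ j\in\Z^d$, be independent random variables with a common distribution $F$ of mean $0$ and variance $1$, let $\ba\in\ell^2(\Z^d)$ be a non-zero real array, and form the linear random field
$$
X_j=\sum_{i\in\Z^d}a_i\xi_{j-i}.
$$
A {\it region} is a finite, non-empty set $\Gamma\subset\Z^d$. The sum of the field over $\Gamma$ is
$$
S=\sum_{j\in\Gamma}X_j=\sum_{i\in\Z^d}b_i\xi_{-i},\qquad b_i=\sum_{j\in\Gamma}a_{i+j},
$$
and its standard deviation is $\sigma=\Vert\bb\Vert_2$. With $\Phi$ the standard normal distribution function, put
$$
\Delta=\sup_x\left|P[S\le\sigma x]-\Phi(x)\right|,\qquad \rho=\max_i{|b_i|\over\sigma},\qquad \kappa={\sigma\over\Vert\ba\Vert_2}.
$$
Ibragimov's theorem \cite[Theorem 18.6.5]{IL} says that for intervals of $\Z$ the condition $\sigma\to\infty$ alone implies $\Delta\to0$. Mallik and Woodroofe \cite{MW} carried this over to the plane in a quantitative form: for a union of $\ell$ disjoint rectangles, $\rho=O((\sqrt\ell/\kappa)^{1/5})$. The purpose here is to find all collections of regions, in any dimension, for which the variance controls the error at a polynomial rate, and to find the rate.

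For $u\in\Z^d$, let $\nabla_uf(j)=f(j)-f(j-u)$. Define the {\it complexity} $\chi(\Gamma)$ to be the least $k$ for which there are non-zero $u_1,\dots,u_r\in\Z^d$, with $1\le r\le k$, such that
$$
\nabla_{u_1}\cdots\nabla_{u_r}1_\Gamma\ \hbox{ is non-zero at no more than $k$ points.}
$$
The $u_i$ may be repeated and may be arbitrarily long. A union of $\ell$ disjoint rectangles has complexity at most $2^d\ell$, and a proper arithmetic progression of rank $r$ has complexity at most $2^r$.

\begin{thm}\label{thm:main}
Let ${\cal G}$ be any collection of regions in $\Z^d$.

{\rm (a)} If $\chi\le k$ on ${\cal G}$, then
\begin{equation}\label{eq:be}
\Delta\le C_k\,E|\xi_0|^3\left({\Vert\ba\Vert_2\over\sigma}\right)^{1/2}
\end{equation}
for all $\Gamma\in{\cal G}$, all $\ba$, and all $F$ with a finite third moment, where $C_k$ depends only on $k$. If the cardinalities of the regions are unbounded, then {\rm(\ref{eq:be})} fails, whatever the constant, when $1/2$ is replaced by a larger exponent.

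{\rm (b)} If $\chi$ is unbounded on ${\cal G}$, then there are a single array $\ba$ and regions $\Gamma_n\in{\cal G}$ for which $\sigma_n\to\infty$ and $\rho_n\ge1/\log\sigma_n$. For this array and every non-normal $F$,
\begin{equation}\label{eq:slow}
\Delta_n\ge c\,(\log\sigma_n)^{-2m},
\end{equation}
where $c>0$ and $m$ depend only on $F$.
\end{thm}

In spatial statistics the regions usually come from inflating a fixed set. Call a convex polytope {\it rational} if each of its facets has a normal vector in $\Z^d$. Its vertices need not be rational.

\begin{thm}\label{thm:shape}
Let $K\subset\R^d$ be a non-empty compact set which is the closure of its interior and whose boundary has measure zero. Let $t_n\to\infty$ and $x_n\in\R^d$. The regions $(t_nK+x_n)\cap\Z^d$ have bounded complexity if and only if $K$ is a finite union of rational polytopes.
\end{thm}

So (\ref{eq:be}) holds for the dilates of a polygon with rational slopes. For the dilates of a disc, or of a square turned through an angle with irrational tangent, some fixed field obeys (\ref{eq:slow}) along a subsequence. Part (b) concerns the rate only. It does not decide whether $\Delta$ tends to zero more slowly.

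The theorem of \cite{MW} is stated for unions of rectangles in $\Z^d$ by Fortune, Peligrad and Sang \cite{FPS}, who add a local limit theorem. Lahiri and Robinson \cite{LR} treat dilates of irregular sets under regularity conditions on the coefficients, and rates under further assumptions on the dependence may be found in \cite{G} and \cite{MP}. The definition of $\chi$ is suggested by the proof in \cite{MW}, which rests on the mixed difference of a rectangle being carried by its four corners. The main point of Theorem \ref{thm:main} is that a structure of this kind is necessary. The reason is arithmetic. The proof uses a determinant argument modelled on the work of Salem \cite{S} and on Cantor's theorem \cite{Ca} that an integer power series of bounded characteristic is rational, followed by a congruence argument of Kari and Szabados \cite{KS}.

\section{Generalities}

Integrals without a stated domain are over $\T^d=\R^d/\Z^d$, and $|E|$ is the Lebesgue measure of $E\subset\T^d$. Write $z^j=e^{2\pi\imath j\cdot\theta}$ and $\hat\ba=\sum_ja_jz^j$, and let
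$$
D=D_\Gamma=\sum_{j\in\Gamma}z^j,
$$
viewed either as a Laurent polynomial or as a function of $\theta$. Then $\hat\bb=\hat\ba\,\overline D$, and in particular $\sigma>0$. By Schwarz' inequality,
$$
\max_ib_i^2\le\int|\hat\ba|^2(\kappa^2+|D|^2)\int{|D|^2\over\kappa^2+|D|^2}.
$$
The first integral is $2\sigma^2$, so
\begin{equation}\label{eq:rho}
\rho^2\le2\kappa^{-p}\int|D|^p,\qquad 0<p\le2.
\end{equation}

Lower bounds for $\Delta$ come from the following remark. If distribution functions $G_1,G_2$ have characteristic functions $\varphi_1,\varphi_2$, and $\eta$ is smooth with compact support, then
\begin{equation}\label{eq:test}
\left|\int_\R\eta(t)[\varphi_1(t)-\varphi_2(t)]dt\right|\le C_\eta\sup_x|G_1(x)-G_2(x)|.
\end{equation}
Indeed, the left side is the modulus of the integral of a Schwartz function against $G_1-G_2$, and one may integrate by parts. Below, $\varphi$ is the characteristic function of $S/\sigma$.

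\begin{prop}\label{prop:lower}
If $F$ is not normal, then there are $c>0$ and an integer $m$, depending only on $F$, for which $\Delta\ge c\rho^{2m}$ for all $\ba$ and $\Gamma$.
\end{prop}

{\it Proof}. Let $Y$ be the difference of two independent variables with distribution $F$, and let $\psi(t)=E\cos tY$. By Cram\'er's theorem \cite{F}, $Y$ is not normal. Since $Y$ is symmetric and the normal law is determined by its moments, there is a least $m$ for which $EY^{2m}$, finite or not, differs from the corresponding moment $(2m)!/m!$ of $N(0,2)$. The Taylor remainders of the cosine have constant sign. So dominated convergence, or Fatou's lemma if $EY^{2m}=\infty$, gives
$$
\lim_{t\to0}{(-1)^m\over t^{2m}}\left[\psi(t)-e^{-t^2}\right]={EY^{2m}\over(2m)!}-{1\over m!}\ne0.
$$
Hence there are $s=\pm1$ and $c_1,\delta>0$ for which $s[\log\psi(t)+t^2]\ge c_1t^{2m}$ when $|t|\le\delta$. Since $|\varphi(t)|^2=\prod_i\psi(b_it/\sigma)$, summation gives $s[\log|\varphi(t)|^2+t^2]\ge c_1t^{2m}\rho^{2m}$ for $|t|\le\delta$. As $\rho\le1$, it follows that
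$$
s\left[|\varphi(t)|^2-e^{-t^2}\right]\ge c_2\rho^{2m},\qquad \delta/2\le t\le\delta,
$$
with $c_2>0$ depending only on $F$. The distribution functions with characteristic functions $|\varphi|^2$ and $e^{-t^2}$ differ by at most $2\Delta$. Now use (\ref{eq:test}) with a non-zero $\eta\ge0$ supported in $[\delta/2,\delta]$. \qed

The next result is a gliding hump construction.

\begin{prop}\label{prop:hump}
If $\sup_{\Gamma\in{\cal G}}\int\log(1+|D_\Gamma|^2)=\infty$, then there are an array $\ba$ and $\Gamma_n\in{\cal G}$ for which $\sigma_n\to\infty$ and $\rho_n\ge1/\log\sigma_n$.
\end{prop}

{\it Proof}. First, given $0<\delta<1$, there are arbitrarily large $\lambda$ for which some $\Gamma\in{\cal G}$ satisfies
\begin{equation}\label{eq:level}
(\log\lambda)^{-3/2}\le|\{|D_\Gamma|\ge\lambda\}|\le\delta.
\end{equation}
The integrals $\int\log^+|D_\Gamma|=\int_1^\infty|\{|D_\Gamma|\ge\lambda\}|\,d\lambda/\lambda$ are unbounded. So the left inequality can be met with $\lambda$ arbitrarily large, and in particular with $(\log\lambda)^{-3/2}\le\delta$. If the right one fails, increase $\lambda$ until it becomes an equality. This is possible because $|D_\Gamma|^2$ is a non-constant trigonometric polynomial, whose level sets are null.

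Now choose $\epsilon_n$, and then $\Gamma_n$ and $\lambda_n$, by induction. Put $\epsilon_1=1/2$ and $\epsilon_n=2^{-n}/\max_{i<n}\#\Gamma_i$ for $n>1$. Writing $D_n=D_{\Gamma_n}$, $E_n=\{|D_n|\ge\lambda_n\}$ and $E_0=\T^d$, use (\ref{eq:level}) to arrange that
$$
(\log\lambda_n)^{-3/2}\le|E_n|\le{1\over4}|E_{n-1}|,\qquad \epsilon_n(\log\lambda_n)^{1/4}\ge n.
$$
The sets $A_n=E_n\setminus\bigcup_{i>n}E_i$ are disjoint and symmetric, and $|A_n|\ge|E_n|/2$. Let $\ba=\sum_n\ba^{(n)}$, where
$$
\hat\ba^{(n)}=\pm{\epsilon_n\lambda_n\over\sqrt{|A_n|}}\cdot{1_{A_n}\over\overline{D_n}}.
$$
Each $\ba^{(n)}$ is real and has norm at most $\epsilon_n$.

For the region $\Gamma_n$ write $\bb=\bb'+\bb''+\bb'''$, the three orthogonal parts coming from the $\ba^{(i)}$ with $i<n$, $i=n$ and $i>n$. Since $|D_n|<\lambda_n$ on $A_i$ for $i<n$, and $|D_n|\le\#\Gamma_n$ everywhere,
$$
\Vert\bb'\Vert_2\le\lambda_n,\qquad\Vert\bb''\Vert_2=\epsilon_n\lambda_n,\qquad\Vert\bb'''\Vert_2\le1.
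$$
Thus $\epsilon_n\lambda_n\le\sigma_n\le3\lambda_n$, and so $\log\sigma_n\sim\log\lambda_n\to\infty$. Choose the signs successively so that $b_0'b_0''\ge0$ for each $n$. Then
$$
|b_0|\ge\epsilon_n\lambda_n\sqrt{|A_n|}-1\ge{n\lambda_n\over\sqrt2\log\lambda_n}-1.
$$
So $\rho_n\log\sigma_n\to\infty$, and it remains to discard finitely many $\Gamma_n$. \qed

\section{Differences}

In this section $\chi(\Gamma)\le k$, and $C$ denotes constants which depend only on $k$. Let $u_1,\dots,u_r$ be as in the definition of $\chi$, so that
$$
A=D\prod_{i=1}^r(1-z^{u_i})
$$
has at most $k$ terms. Write $\langle x\rangle$ for the distance from $x$ to $\Z$. For a vector $n=(n_1,\dots,n_r)$ of positive integers, let
$$
\Omega_n=\{\theta:\ 2^{-n_i-1}<\langle u_i\cdot\theta\rangle\le2^{-n_i},\ i=1,\dots,r\}.
$$
These sets partition $\T^d$, apart from a null set. The $u_i$ may satisfy linear relations, and then the obvious bound for $A/\prod(1-z^{u_i})$ is too weak. The following one holds regardless of such relations.

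\begin{prop}\label{prop:cell}
For each $n$ there is a number $L_n\ge2^{\max_in_i}/(8r)$ for which $|\Omega_n|\le2/L_n$ and $|D|\le CL_n$ on $\Omega_n$. Consequently, for $0<p<1$,
\begin{equation}\label{eq:lp}
\int|D|^p\le C_{k,p}.
\end{equation}
\end{prop}

{\it Proof}. Let $N_i=\lceil2^{n_i}/(8r)\rceil$, let $Q$ be the set of sums $\sum_im_iu_i$ with integers $0\le m_i<N_i$, and let $L_n=\#Q$. Then $L_n\ge\max_iN_i$. Let $\theta\in\Omega_n$. Since $(N_i-1)\langle u_i\cdot\theta\rangle\le1/(8r)$, every $j\in Q$ has $\langle j\cdot\theta\rangle\le1/8$, and so $|D_Q(\theta)|\ge L_n/\sqrt2$. As $\int|D_Q|^2=L_n$, this proves $|\Omega_n|\le2/L_n$.

Next, $1/(16r)\le N_i\langle u_i\cdot\theta\rangle\le5/8$, so that $|1-z^{N_iu_i}|\ge1/(4r)$ on $\Omega_n$. Consider
$$
D\prod_{i=1}^r(1-z^{N_iu_i})=A\prod_{i=1}^r\left(1+z^{u_i}+\cdots+z^{(N_i-1)u_i}\right).
$$
The left side has coefficients of modulus at most $2^r$, and the right side has at most $kL_n$ terms. Hence $|D|\le(8r)^rkL_n$ on $\Omega_n$. Finally, $\int|D|^p\le2C^p\sum_nL_n^{p-1}$, and $\sum_n2^{-(1-p)\max_in_i}<\infty$. \qed

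Together with (\ref{eq:rho}) and the Lindeberg theorem, this gives a result which needs only two moments.

\begin{cor}
If $\chi(\Gamma)\le k$, then $\rho\le C_{k,\alpha}\kappa^{-\alpha}$ for every $0<\alpha<1/2$. So, for each $F$ and $k$, $\Delta\to0$ as $\kappa\to\infty$, uniformly in $\ba$ and in such $\Gamma$.
\end{cor}

\begin{prop}\label{prop:be}
If $\chi(\Gamma)\le k$, then $\sum_i|b_i|^3\le C\kappa^{-1/2}\sigma^3$, and {\rm(\ref{eq:be})} holds.
\end{prop}

{\it Proof}. For $\bc\in\ell^2(\Z)$, let $\Pi_m\bc$ be obtained by restricting $\hat\bc$ to $\{2^{-m-1}<\langle\theta\rangle\le2^{-m}\}$. The Littlewood--Paley theorem for $\Z$ \cite{EG} gives
$$
\Vert\bc\Vert_3\le C_0\Big\Vert\Big(\sum_{m\ge1}|\Pi_m\bc|^2\Big)^{1/2}\Big\Vert_3
$$
with an absolute constant $C_0$. For $u\ne0$ the same inequality holds on $\Z^d$, with $\langle u\cdot\theta\rangle$ in place of $\langle\theta\rangle$, because these multipliers act separately on the cosets of $\Z u$. By Minkowski's inequality it implies $\Vert\bc\Vert_3^2\le C_0^2\sum_m\Vert\Pi_m\bc\Vert_3^2$. Let $\ba^n$ and $\bb^n$ be obtained by restricting $\hat\ba$ and $\hat\bb$ to $\Omega_n$. Taking $u=u_1,\dots,u_r$ in turn,
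$$
\Vert\bb\Vert_3^2\le C_0^{2r}\sum_n\Vert\bb^n\Vert_3^2.
$$
Here $\Vert\bb^n\Vert_\infty\le|\Omega_n|^{1/2}\Vert\bb^n\Vert_2$, so Proposition \ref{prop:cell} gives
$$
\Vert\bb^n\Vert_3^2\le2L_n^{-1/3}\Vert\bb^n\Vert_2^2\le CL_n^{5/3}\Vert\ba^n\Vert_2^2.
$$
Use the first bound when $L_n\ge\kappa$ and the second when $L_n<\kappa$. Then
$$
\Vert\bb\Vert_3^2\le C\left(\kappa^{-1/3}\sigma^2+\kappa^{5/3}\Vert\ba\Vert_2^2\right)=2C\kappa^{-1/3}\sigma^2,
$$
which is the first assertion. The second follows by applying the Berry--Esseen theorem for independent summands \cite{F} to the partial sums of $\sum_ib_i\xi_{-i}$ and passing to the limit. \qed

\begin{prop}\label{prop:sharp}
Let $F$ have a finite fourth moment and $\gamma=E\xi_0^3\ne0$. If $\chi(\Gamma)\le k$, $N=\#\Gamma\to\infty$ and $\ba=1_\Gamma$, then $\kappa\to\infty$ and $\Delta\ge\kappa^{-1/2-o(1)}$.
\end{prop}

{\it Proof}. In this case $\sigma^2=\int|D|^4\le N^3$. By H\"older's inequality,
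$$
N=\int|D|^2\le\Big(\int|D|^p\Big)^{2/(4-p)}(\sigma^2)^{(2-p)/(4-p)}.
$$
Using (\ref{eq:lp}) with $p$ close to $1$ gives $\sigma^2=N^{3-o(1)}$. Hence $\kappa=N^{1-o(1)}$ and $\rho=N/\sigma\to0$. The $b_i$ are non-negative and their sum is $N^2$. So, by Schwarz' inequality, $\beta=\sum_ib_i^3/\sigma^3$ satisfies
$$
\rho\ge\beta\ge{\sigma\over N^2}=\kappa^{-1/2-o(1)}.
$$
Since $\sum_ib_i^4/\sigma^4\le\rho\beta$, Taylor expansion of $\log\varphi$ yields
$$
\varphi(t)-e^{-t^2/2}=-{\imath\gamma\beta\over6}t^3e^{-t^2/2}+O(\rho\beta),\qquad|t|\le1.
$$
By (\ref{eq:test}), with a non-zero $\eta\ge0$ supported in $[1/2,1]$, the ratio $\Delta/\beta$ is bounded away from zero for large $N$. \qed

\section{Determinants}

To prove Theorem \ref{thm:main} it remains to bound $\chi(\Gamma)$ in terms of $\int\log(1+|D|^2)$. The first step is to find a linear relation, of bounded length, between the translates of $D$ and the monomials. What matters is that the bound does not depend on the degree of $D$.

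\begin{prop}\label{prop:det}
For each $M>0$ there is an $n(M)$ with the following property. If $f$ is a Laurent polynomial with integer coefficients and $\int\log(1+|f|^2)\le M$, then there is a set $V\subset\Z^d$ with $\#V\le n(M)$ for which the $2\#V$ polynomials $z^v,\ z^vf,\ v\in V$, are linearly dependent.
\end{prop}

{\it Proof}. Order $\Z^d$ lexicographically. The real function $w=\log(1+|f|^2)$ is smooth, so its Fourier series $\sum w_jz^j$ converges absolutely. As in prediction theory \cite{HL}, let
$$
h=\exp\Big(-{w_0\over2}-\sum_{j>0}w_jz^j\Big),\qquad g=fh.
$$
These have absolutely convergent Fourier series, with $h_j=0$ for $j<0$ and $h_0=e^{-w_0/2}\ge e^{-M/2}$. Also $|h|^2=e^{-w}$, so $|h|^2+|g|^2=1$. Therefore
$$
\mu_j=|h_j|^2+|g_j|^2
$$
is a probability distribution on $\Z^d$.

Suppose that $\#V=n$ and that the polynomials $z^v,\ z^vf,\ v\in V$, are linearly independent. An integer change of basis of determinant $\pm1$ brings them to echelon form $p_1,\dots,p_{2n}$, where the lowest exponents $y_i$ of the $p_i$ satisfy $y_1<\cdots<y_{2n}$. The coefficient of $p_ih$ at $y_l$ is zero for $l<i$, and is a non-zero integer multiple of $h_0$ for $l=i$. So the $2n\times2n$ matrix of these coefficients has a determinant of modulus at least $e^{-Mn}$. Undoing the change of basis, the same is true of the matrix formed by the coefficients of $z^vh,\ z^vg,\ v\in V$, at the points of $Y=\{y_1,\dots,y_{2n}\}$. The column of that matrix at $y$ has squared length
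$$
\nu(y)=\sum_{v\in V}\mu_{y-v}\le1.
$$
By Hadamard's inequality,
\begin{equation}\label{eq:had}
\prod_{y\in Y}\nu(y)\ge e^{-2Mn}.
\end{equation}
It will now be shown that, for a suitable $V$ of bounded size $n$, no set $Y$ of $2n$ points satisfies (\ref{eq:had}).

List distinct points $j_1,j_2,\dots$, including the support of $\mu$, so that $\mu_{j_1}\ge\mu_{j_2}\ge\cdots$. Then $\mu\le1/k$ off $J_k=\{j_1,\dots,j_k\}$. For a given $k$, let $V_m$ be the set of sums $\sum_{l\le k}m_lj_l$ with integers $|m_l|\le m$. Then $\#V_m\le(2m+1)^k$ and $V_m+J_k\subset V_{m+1}$. Fix $m(k)\ge1$ for which
$$
N(k):=(2m(k)+1)^k\le(3/2)^{m(k)}.
$$
For some $m<m(k)$ one must have $\#V_{m+1}\le{3\over2}\#V_m$. Thus for each $k$ there is a non-empty $V$ with
\begin{equation}\label{eq:folner}
\#V\le N(k),\qquad\#(V+J_k)\le{3\over2}\#V.
\end{equation}

Let $\epsilon=e^{-4M}/4$, $k_0=1$ and $k_{i+1}=k_i+\lceil N(k_i)/\epsilon\rceil$. This sequence depends only on $M$. There is an $i\le1/\epsilon$ for which $J_{k_{i+1}}\setminus J_{k_i}$ has $\mu$-mass at most $\epsilon$. Take $V$ as in (\ref{eq:folner}) with $k=k_i$. Then $n=\#V\le n(M):=\max_{l\le1/\epsilon}N(k_l)$.

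If $\#Y=2n$, then $Y'=Y\setminus(V+J_{k_i})$ has at least $n/2$ points. For each $v\in V$ the set $Y'-v$ misses $J_{k_i}$, and hence
$$
\sum_{y\in Y'}\nu(y)\le n\Big(\epsilon+{\#Y'\over k_{i+1}}\Big)\le n\epsilon+\epsilon\#Y'\le3\epsilon\#Y'.
$$
Since $\nu\le1$, the inequality between the arithmetic and geometric means gives
$$
\prod_{y\in Y}\nu(y)\le(3\epsilon)^{\#Y'}\le(3\epsilon)^{n/2}<e^{-2Mn}.
$$
This contradicts (\ref{eq:had}), so the polynomials are dependent for this $V$. \qed

The second step turns the relation into a product of differences. It adapts Lemmas 2 and 3 of \cite{KS}, where the relation is homogeneous, and keeps count of the exceptional terms.

\begin{prop}\label{prop:chi}
For each $M>0$ there is a $k(M)$ for which $\int\log(1+|D_\Gamma|^2)\le M$ implies $\chi(\Gamma)\le k(M)$.
\end{prop}

{\it Proof}. Apply Proposition \ref{prop:det} to $f=D$, and let $n=n(M)$. The dependence is a non-zero solution of a homogeneous linear system with at most $2n$ unknowns and with coefficients $0$ and $1$. By Cramer's rule there is a non-zero integer solution with entries of modulus at most $(2n)!$. Thus $BD=A$, where $A$ and $B$ are integer Laurent polynomials with at most $n$ terms, $B\ne0$, and the moduli of the coefficients of $B$ add up to at most $H=n(2n)!$. Write
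$$
B=\sum_{l=0}^r\beta_lz^{v_l},\qquad B_q=\sum_{l=0}^r\beta_lz^{qv_l},
$$
with $r<n$, distinct $v_l$ and non-zero $\beta_l$. If $r=0$, then $\#\Gamma\le n$ and $\chi(\Gamma)\le2n$. So let $r\ge1$.

If $q\ge1$ has no prime factor $\le H$, then $B_qD$ has at most $n^q$ terms. This is true for $q=1$. If it is true for $q$, and $p>H$ is prime, then
$$
B_{pq}D\equiv B_q^{p-1}(B_qD)\pmod p.
$$
The right side has at most $n^{p-1+q}\le n^{pq}$ terms. The coefficients on the left have modulus at most $H<p$, so those which vanish modulo $p$ are zero. The assertion is therefore true for $pq$.

Let $L=H!$ and expand $\prod_{l=1}^r(T-z^{Lv_l})=\sum_{i=0}^r\pi_iT^i$. The Laurent polynomials $\pi_i$ have at most $2^r$ terms in all, and
$$
\sum_{i=0}^r\pi_iB_{1+iL}=\sum_{l=0}^r\beta_lz^{v_l}\sum_{i=0}^r\pi_iz^{iLv_l}
=\beta_0z^{(1+rL)v_0}\prod_{l=1}^r\left(1-z^{L(v_l-v_0)}\right).
$$
No number $1+iL$ has a prime factor $\le H$. So, on multiplying by $D$, one finds that $D\prod_l(1-z^{L(v_l-v_0)})$ has at most $2^nn^{1+nL}$ terms. \qed

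{\it Proof of Theorem \ref{thm:main}}. Part (a) consists of Propositions \ref{prop:be} and \ref{prop:sharp}. If $\chi$ is unbounded on ${\cal G}$, then so is $\int\log(1+|D_\Gamma|^2)$, by Proposition \ref{prop:chi}. Part (b) then follows from Propositions \ref{prop:hump} and \ref{prop:lower}. \qed

Propositions \ref{prop:cell} and \ref{prop:chi} also give a counterpart, for exponents below one, of Cohen's idempotent theorem \cite{Co}.

\begin{cor}
Let $0<p<1$. On any collection of regions, if one of the three quantities $\chi(\Gamma)$, $\int|D_\Gamma|^p$ and $\int\log(1+|D_\Gamma|^2)$ is bounded, then all three are.
\end{cor}

\section{Shapes}

Here $\partial_\omega$ is the derivative along $\omega\in\R^d$, and $\nabla_hg(x)=g(x)-g(x-h)$ for $h\in\R^d$. Derivatives and limits are in the sense of distributions. One elementary fact is used several times: if $g_n\to g$, and each ball contains at most $k$ points of the support of $g_n$ for all large $n$, then the support of $g$ has at most $k$ points.

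\begin{prop}\label{prop:poly}
Let $K$ be compact and the closure of its interior, and let the non-zero vectors $\omega_1,\dots,\omega_m$ span $\R^d$. If $\partial_{\omega_1}\cdots\partial_{\omega_m}1_K$ has finite support, then $K$ is a finite union of polytopes whose facets are parallel to hyperplanes spanned by some of the $\omega_i$.
\end{prop}

{\it Proof}. After changes of sign, the $\omega_i$ lie in an open half-space. Let $T$ be the image of Lebesgue measure on $[0,\infty)^m$ under $s\mapsto\sum_is_i\omega_i$. This is the multivariate truncated power. It satisfies $\partial_{\omega_1}\cdots\partial_{\omega_m}T=\delta_0$, and it is a polynomial on each component of the complement of the hyperplanes spanned by the $\omega_i$; see \cite{BHR}. So
$$
1_K=(\partial_{\omega_1}\cdots\partial_{\omega_m}1_K)*T
$$
is a finite linear combination of derivatives of translates of $T$. Hence finitely many translates of those hyperplanes cut $\R^d$ into open cells, on each of which $1_K$ is almost everywhere a polynomial, and therefore almost everywhere $1$ or almost everywhere $0$. Since $K$ is the closure of its interior, it is the union of the closures of the cells of the first kind. \qed

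{\it Proof of Theorem \ref{thm:shape}}. Let $\Gamma_n=(t_nK+x_n)\cap\Z^d$, which is non-empty for large $n$.

{\it Sufficiency}. Let $K$ be a finite union of rational polytopes. Take an integer normal for each of their facets, and add the coordinate vectors. For every $d-1$ independent vectors from this list, choose a non-zero integer vector orthogonal to them. Call the chosen vectors $u_1,\dots,u_r$, and let $L=\sum_i|u_i|$.

The value of $\nabla_{u_1}\cdots\nabla_{u_r}1_{\Gamma_n}$ at $j$ involves only points in the closed ball of radius $L$ about $j$. Consider the facet hyperplanes of the dilated and translated polytopes which meet this ball. If their normals do not span $\R^d$, then some $u_i$ is parallel to all of them. Two lattice points of the ball which differ by $u_i$ are then both in or both out of $\Gamma_n$, and the value at $j$ is zero. Otherwise $j$ is within distance $L$ of $d$ facet hyperplanes with independent normals. The number of such $j$ is bounded independently of $n$.

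{\it Necessity: $K$ is a finite union of polytopes}. Suppose that $\chi(\Gamma_n)\le k$, with vectors $u_1,\dots,u_r$ which depend on $n$ and are listed in order of increasing length. Subsequences will be taken without further mention. So $r$ is fixed, $u_i/|u_i|\to\omega_i$, and there is an $m$ for which $h_i=u_i/t_n$ tends to zero when $i\le m$ and stays away from zero when $i>m$.

Let $\mu_n$ put mass $t_n^{-d}$ at each point $(j-x_n)/t_n$, $j\in\Gamma_n$. Then $\mu_n\to1_K$, since the boundary of $K$ is null, and $\nabla_{h_1}\cdots\nabla_{h_r}\mu_n$ has at most $k$ atoms. The factors with $i>m$ can be removed one at a time, starting with $i=r$. To see this, let $g=\nabla_{h_1}\cdots\nabla_{h_{i-1}}\mu_n$. Its support is finite and has diameter at most ${\rm diam}\,K+r|h_i|$. A progression $y+\Z h_i$ therefore contains a bounded number of atoms of $g$, and if it contains any, then the first of them is an atom of $\nabla_{h_i}g$. So a bound for the number of atoms of $\nabla_{h_i}g$ gives one for $g$.

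Thus $\nabla_{h_1}\cdots\nabla_{h_m}\mu_n$ has a bounded number of atoms. Dividing by $|h_1|\cdots|h_m|$ and letting $n\to\infty$ shows that $\partial_{\omega_1}\cdots\partial_{\omega_m}1_K$ has finite support. This remains true after differentiating along the coordinate vectors, so Proposition \ref{prop:poly} shows that $K$ is a finite union of polytopes.

{\it Necessity: the polytopes may be taken rational}. A {\it rational operator} is a finite product of derivatives $\partial_u$ with $0\ne u\in\Z^d$. Call $y\in\R^d$ {\it good} if there is a rational operator ${\cal D}$ for which ${\cal D}1_K$ vanishes in a punctured neighborhood of $y$. The good points form an open set containing the complement of $K$. If all points are good, then by compactness ${\cal D}1_K$ has finite support for a single rational ${\cal D}$, which may be taken to include the coordinate derivatives, and Proposition \ref{prop:poly} completes the proof. Good points have the following property.
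\begin{quote}
$(*)$ If $y$ is good, $y_n\to y$, $s_n\to\infty$, and the indicators of $s_n(K-y_n)$ converge to $g$, then ${\cal D}g$ has finite support for some rational ${\cal D}$.
\end{quote}
Indeed, apply the operator belonging to $y$ to the $n$th indicator. In any fixed ball and for large $n$, the result is supported by the one point $s_n(y-y_n)$.

Suppose that some point is not good. One may assume that $u_1,\dots,u_q$ do not depend on $n$ and that $|u_i|\to\infty$ for $i>q$. Choose a linear functional $\ell$ which vanishes at none of the $\omega_i$. Replacing $u_i$ by $-u_i$ only translates the mixed difference and changes its sign, so one may assume that $\ell(\omega_i)>0$ for all $i$. Let $v$ minimize $\ell$ on the compact set of points which are not good. Since $K$ is a finite union of polytopes, there are a cone $W$ and a $\delta>0$ for which $K$ agrees with $v+W$ within distance $2\delta$ of $v$.

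For $I\subset\{q+1,\dots,r\}$, let $w_I=\sum_{i\in I}u_i$. Then
$$
\nabla_{u_{q+1}}\cdots\nabla_{u_r}1_{\Gamma_n}=\sum_I(-1)^{\#I}1_{\Gamma_n+w_I}.
$$
There is a $c>0$ for which, when $I\ne\emptyset$ and $n$ is large,
\begin{equation}\label{eq:dir}
\ell(w_I)\ge c\sum_{i\in I}|u_i|\ge c|w_I|.
\end{equation}
In particular $|w_I|\to\infty$. Choose $\lambda_n\to\infty$ with $\lambda_n=o(t_n)$ and $\lambda_n=o(|w_I|)$ for all $I\ne\emptyset$. Let $\nu_{n,I}$ put mass $\lambda_n^{-d}$ at each of the points $(j+w_I-x_n-t_nv)/\lambda_n$, $j\in\Gamma_n$. These are the points of a grid of mesh $1/\lambda_n$ which lie in
$$
K_{n,I}={t_n\over\lambda_n}(K-y_{n,I}),\qquad y_{n,I}=v-{w_I\over t_n}.
$$
The boundary of $K_{n,I}$ lies in a fixed number of hyperplanes, so $\nu_{n,I}-1_{K_{n,I}}\to0$. By weak$^*$ compactness in $L^\infty$, both may be assumed to converge to a limit $g_I$, and $g_\emptyset=1_W$. The measure
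$$
\lambda_n^q\,\nabla_{u_1/\lambda_n}\cdots\nabla_{u_q/\lambda_n}\sum_I(-1)^{\#I}\nu_{n,I}
$$
has at most $k$ atoms. Passing to the limit,
\begin{equation}\label{eq:cone}
\partial_{u_1}\cdots\partial_{u_q}\Big(1_W+\sum_{I\ne\emptyset}(-1)^{\#I}g_I\Big)\ \hbox{ has finite support.}
\end{equation}

For each $I\ne\emptyset$ there is a rational ${\cal D}_I$ for which ${\cal D}_Ig_I$ has finite support. There are three cases. If $|y_{n,I}|\to\infty$, then $g_I=0$. If $y_{n,I}\to y\ne v$, then $\ell(y)<\ell(v)$ by (\ref{eq:dir}), so $y$ is good and $(*)$ applies. If $y_{n,I}\to v$, then for $x$ in a fixed ball and large $n$,
$$
x\in K_{n,I}\iff\lambda_nx-w_I\in W\iff x\in s_n(K-y_n'),
$$
where $s_n=|w_I|/(\delta\lambda_n)\to\infty$ and $y_n'=v-\delta w_I/|w_I|$. A limit point $y'$ of the $y_n'$ has $\ell(y')\le\ell(v)-c\delta$, so it is good and $(*)$ applies again.

Applying $\prod_{I\ne\emptyset}{\cal D}_I$ to (\ref{eq:cone}) now shows that ${\cal D}1_W$ has finite support for a rational operator ${\cal D}$. Then $v$ is good, a contradiction. \qed

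\begin{cor}
Let $K$ and the regions $(t_nK+x_n)\cap\Z^d$ be as in Theorem \ref{thm:shape}, and let $F$ be non-normal with a finite third moment. The following are equivalent.

{\rm (i)} For each $\ba$ there are $C,\alpha>0$ for which $\Delta_n\le C\sigma_n^{-\alpha}$ for all $n$.

{\rm (ii)} There is a $C$ for which $\Delta_n\le C(\Vert\ba\Vert_2/\sigma_n)^{1/2}$ for all $\ba$ and $n$.

{\rm (iii)} $K$ is a finite union of rational polytopes.
\end{cor}

{\it Proof}. By Theorems \ref{thm:shape} and \ref{thm:main}(a), (iii) implies (ii), and (ii) implies (i). If (iii) fails, then Theorems \ref{thm:shape} and \ref{thm:main}(b) supply an array which violates (i). \qed

\end{document}
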